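\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rea}{Re}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The number of equilibria of GNEPs of polynomials]{On the number of equilibria among the KKT points of generalized Nash equilibrium problems of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a generic \emph{generalized Nash equilibrium problem} of polynomials, the polyhedral homotopy tracks one path for each complex KKT tuple. We ask how many of these paths can end at an equilibrium. Suppose one player has a scalar strategy and an objective of large degree $d$ in it, coupled to the other players through $r$ functions. The number of paths grows with $d$ at a rate that can be exponential in $r$, or arbitrarily large for fixed $r$. We prove that a generic two-player problem nevertheless has at most $(r(r+1)(2r+3)+o(1))d$ equilibria, uniformly in the coefficients. Against a fixed opponent with an analytic best response on a compact set, the bound improves to $(r(r+1)/2+o(1))d$, and convex problems attain it. The proofs rest on a real analogue of Roth's theorem for algebraic functions.
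\end{abstract}
\maketitle

\section{Introduction}

Consider a game among $N$ players in which player $i$ selects $x_i\in\R^{n_i}$. Put $x:=(x_1,\dots,x_N)$ and $n:=n_1+\dots+n_N$, and let $x_{-i}$ collect the strategies of the opponents of player $i$. Against given strategies $u_{-i}$, this player solves
\begin{equation}\label{eq:gnep}
\mathrm F_i(u_{-i}):\ \left\{\begin{array}{cl}
\min\limits_{x_i\in\R^{n_i}} & f_i(x_i,u_{-i})\\
\mathit{s.t.} & g_{i,j}(x_i,u_{-i})=0\quad(j\in\mathcal E_i),\\
& g_{i,j}(x_i,u_{-i})\ge0\quad(j\in\mathcal I_i),
\end{array}\right.
\end{equation}
where the $f_i$ and $g_{i,j}$ are real polynomials. A tuple $u$ in which every $u_i$ is a global minimizer of $\mathrm F_i(u_{-i})$ is a \emph{generalized Nash equilibrium} (GNE). Finding such tuples is a \emph{generalized Nash equilibrium problem} (GNEP) of polynomials. A tuple is \emph{feasible} if it satisfies the constraints of all players.

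Algebraic methods approach GNEs through the KKT conditions \cite{NT1,NT2}. Nie, Ranestad and Tang \cite{NRT} computed the number of complex KKT points of a generic GNEP, called its algebraic degree. Lee and Tang \cite{LT} identified this number with the mixed volume of the KKT system. Their algorithm tracks that many homotopy paths and then tests the real endpoints for global optimality. In their experiments few endpoints survive, for instance $4$ out of $252$ and $1$ out of $480$.

Is this scarcity a feature of the examples, or is it forced? For finite games it is not forced: McKelvey and McLennan \cite{MM} showed that the number of totally mixed equilibria can equal the mixed volume. For GNEPs of polynomials, the number of real KKT points is raised as a question in \cite{NRT}. We have found no work on the largest number of GNEs, and no general upper bound for it below the algebraic degree.

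We study the question when $n_1=1$ and
\begin{equation}\label{eq:f1}
f_1(x)=f_0(x)+\sum_{j=1}^rP_j(x_1)\psi_j(x_{-1}),\qquad \deg P_j\le d_j,
\end{equation}
where $1\le d_1\le\dots\le d_r=d$. The degree $d$ is large, while $f_0$, the $\psi_j$ and all other polynomials have bounded degree. Every dense objective has this form, with the $\psi_j$ being the monomials in $x_{-1}$. In the dense two-player games of Example~\ref{ex:dense}, the mixed volume is $Dd+O(1)$, where $D$ is the algebraic degree of the second player's problem. We show that the number of GNEs is governed instead by
\begin{equation}\label{eq:B}
B(d_1,\dots,d_r):=rd_1+(r-1)d_2+\dots+d_r\le\frac{r(r+1)}2\,d.
\end{equation}
The results are as follows.
\begin{itemize}
\item A generic two-player GNEP has at most $(4r+6)B+o(d)$ GNEs, uniformly in all coefficients. The opponent's degrees, dimension and constraints affect only the error term. There is also a version for $N$ players (Theorem~\ref{thm:uniform}).
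\item If the opponent is fixed and has an analytic best response on a compact set, there are at most $B+o(d)$ GNEs (Theorem~\ref{thm:analytic}).
\item The second bound is sharp for every $r$ and all $d_1,\dots,d_r$, even for convex problems (Theorem~\ref{thm:sharp}).
\item In dense games, the mixed volume per unit of $d$ can be exponential in the opponent's dimension, while the largest number of equilibria per unit of $d$ is at most cubic in it (Example~\ref{ex:dense}).
\end{itemize}

The upper bounds come from an estimate for the real zeros of $\sum_{j\le r}p_j\varphi_j$, where the $p_j$ are polynomials of large degree and the $\varphi_j$ are piecewise algebraic (Theorem~\ref{thm:zeros}). B\'ezout's theorem bounds the number of zeros linearly in the degrees of the $p_j$. So do the Petrov--Khovanskii theorem and its uniform version \cite{BD}, which also cover transcendental $\varphi_j$. In these bounds the slope grows with the complexity of the $\varphi_j$, whereas ours depends on $r$ alone. Bounds based on Wronskians and Rolle's theorem appear in \cite{VP,KPT}, and combinations of radicals are studied in \cite{BKLNZ}. Slopes independent of the algebraic functions are known from Roth-type theorems over function fields \cite{Osg,Wang}. Those concern the order of vanishing at finitely many fixed points, and do not count zeros spread along the real line.

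We borrow several devices. The spaces of monomials in Section~\ref{sc:wronski} are those of Steinmetz \cite{Ste}. Passing from a differential equation to an algebraic equation for limits of logarithmic derivatives follows Bergkvist and Rullg\aa rd \cite{BR}. On annuli we use Petrov's argument \cite{Pet}, with clusters of singular points as in \cite{BNY}. The extremal example adapts the cascade of zeros of Nikishin systems \cite{NS}.

Section~\ref{sc:pre} collects the tools. The zero estimate is proved in Section~\ref{sc:zeros} and applied to GNEPs in Section~\ref{sc:gne}. Section~\ref{sc:ex} contains the examples and the proof of sharpness.

\section{Preliminaries}\label{sc:pre}

We first state the assumptions on the GNEP and check that they are generic for two players. Then we prove some facts about holomorphic functions and a covering lemma.

\subsection{Fritz-John points and the response set}

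A feasible $x$ is a \emph{Fritz-John point} if, for each $i$, the gradients in $x_i$ of $f_i$ and of the active $g_{i,j}$ are linearly dependent. This dependence holds whenever $x_i$ minimizes $\mathrm F_i(x_{-i})$. If the $f_i$ and $g_{i,j}$ are generic of given nonzero multidegrees, there are finitely many Fritz-John points \cite[Theorem~3.1]{NRT}. Here generic means outside a set of measure zero.

Let $n_1=1$. The \emph{response set} is
\[
\Gamma:=\{x \text{ feasible}\mid x_i\text{ minimizes }\mathrm F_i(x_{-i})\text{ for }i=2,\dots,N\}.
\]
It is semialgebraic and does not depend on $f_1$. Every GNE lies in
\[
\Gamma_0:=\Big\{x\in\Gamma\ \Big|\ \frac{\partial f_1}{\partial x_1}(x)\prod_jg_{1,j}(x)=0\Big\}.
\]
We use two assumptions.
\begin{itemize}
\item[(A1)] The set $\Gamma_0$ is finite.
\item[(A2)] For all but finitely many $t\in\R$, at most $E$ points of $\Gamma$ have $x_1=t$.
\end{itemize}

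\begin{lemma}\label{lm:generic}
A generic two-player GNEP of given nonzero multidegrees, with $n_1=1$ and with $f_2$ of positive degree in $x_2$, satisfies (A1), and (A2) with $E=1$.
\end{lemma}
\begin{proof}
The set $\Gamma_0$ consists of Fritz-John points, which gives (A1). Now add $v^\top x_2$ to $f_2$. For fixed $x_1$, the second player's optimal value is a concave function of $v$, and each minimizer is a supergradient. A concave function is differentiable at almost every point where it is finite. So there is at most one minimizer for almost all $v$. By Fubini's theorem, for almost all $v$ the set of $x_1$ with two minimizers has measure zero. This set is semialgebraic, hence finite.
\end{proof}

A \emph{Nash function} is a real analytic semialgebraic function. We refer to \cite{BCR} for semialgebraic sets and their cell decompositions.

\subsection{Limits of multivalent functions}

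We call a holomorphic function \emph{$p$-valent} if it is constant or takes each value at most $p$ times. The next lemma is a form of the classical length--area principle \cite{Hay}.

\begin{lemma}\label{lm:valent}
Let $g\not\equiv0$ be $p$-valent on $|z-z_0|<4\rho$, with zeros $z_i$ there. Then, on $|z-z_0|<\rho$,
\begin{equation}\label{eq:logder}
\frac{g'}{g}=\sum_i\frac1{z-z_i}+u',\qquad |u'|\le c_0\,p/\rho,
\end{equation}
where $u$ is holomorphic and $c_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Take $z_0=0$ and $\rho=1$. Write $g=e^u\prod_i(z-z_i)$, and scale $g$ so that $u(0)=0$. Let $M$ be the maximum of $\rea u$ on $|z|=2$, and let $5/2\le t\le3$. Somewhere on $|z|=t$ we have $\rea u\le0$, and there $|g|\le7^p$. Poisson's formula for $\rea u$ gives $M\le\max_{|z|=t}\log|g|+cp$, with an absolute $c\ge\log7$.

Suppose $M':=M-2cp>0$, and let $\Omega:=\{cp\le\log|g|\le M-cp\}$. The integral of $|g'/g|$ over $\Omega\cap\{|z|=t\}$ is at least $M'$. The Cauchy--Schwarz inequality, integration in $t$ and $p$-valence give
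\[
\frac{M'^2}{12\pi}\le\iint_\Omega|g'/g|^2\le2\pi pM'.
\]
Thus $M=O(p)$, and the Borel--Carath\'eodory inequality bounds $u'$.
\end{proof}

Below, $a\to\infty$ along a sequence. We suppress the index of the sequence and pass to subsequences freely. The statements are local, so they also apply on covering spaces and on exhausting sequences of domains.

\begin{lemma}\label{lm:limit}
Let $g$ be a sequence of nonzero $O(a)$-valent functions on a domain. Along a subsequence, the following hold.
\begin{enumerate}
\item The zero counting measures divided by $a$ converge vaguely to a measure $\omega_g$. The functions $g'/(ag)$ converge in $L^1_{\rm loc}$ to a function $c(g)$, which is locally $\int d\omega_g(w)/(z-w)$ plus a holomorphic function.
\item For almost every $z_0$, we have $(g'/(ag))(z_0+\zeta/a)\to c(g)(z_0)$ locally uniformly in $\zeta\in\C$.
\end{enumerate}
If the valence is bounded, then $c(g)=0$.
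\end{lemma}
\begin{proof}
Divide \eqref{eq:logder} by $a$. Part (1) and the last sentence follow from weak compactness of measures and Montel's theorem. We may also assume convergence almost everywhere.

The function $S:=\sum_i|z-z_i|^{-3/2}$ has $L^1$ norm $O(a)$ on the disc. Hence $\sum_i|z-z_i|^{-2}\le S^{4/3}$ is $o(a^2)$ in measure, and almost everywhere along a subsequence. At such a point $z_0$ we have $a\min_i|z_0-z_i|\to\infty$. So $(g'/g)'=o(a^2)$ on $|z-z_0|\le R/a$ for every fixed $R$, which proves (2).
\end{proof}

For a finite-dimensional space $V$ of holomorphic functions, $W(V)$ denotes the Wronskian of a basis. We set $W(0):=1$.

\begin{lemma}\label{lm:char}
Let $V$ be a sequence of spaces with bases $g_1,\dots,g_l$, where $l$ is fixed. Suppose each Wronskian $W_i:=W(g_1,\dots,g_i)$ is $O(a)$-valent. Along a subsequence, for almost every $z_0$, there is a monic polynomial $\chi_V$ of degree $l$ such that:
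\begin{enumerate}
\item the locally uniform limits of $g(z_0+\zeta/a)$, with $g\in V$, are exactly the solutions of $\chi_V(d/d\zeta)y=0$;
\item the roots of $\chi_V$ sum to $c(W(V))(z_0)$.
\end{enumerate}
If the $W_i$ have bounded valence, the limits in (1) are the polynomials of degree less than $l$.
\end{lemma}
\begin{proof}
Put $W_0:=1$ and $w_i:=W_i'/W_i-W_{i-1}'/W_{i-1}$. By the Frobenius factorization, $V$ is the kernel of $(d/dz-w_l)\cdots(d/dz-w_1)$. Substitute $z=z_0+\zeta/a$. By Lemma~\ref{lm:limit}, $w_i/a$ converges locally uniformly to the constant $\beta_i:=c(W_i)(z_0)-c(W_{i-1})(z_0)$. Solutions of a linear system depend continuously on its coefficients and initial values. So $\chi_V(\xi):=\prod_i(\xi-\beta_i)$ has the stated properties.
\end{proof}

\subsection{Whitney intervals and annuli}

Let $\Sigma\subset\C$ be finite, nonempty and invariant under conjugation. The \emph{Whitney intervals} are the maximal closed dyadic intervals $I\subset\R$ with $\dist(I,\Sigma)\ge|I|$. They cover $\R\setminus\Sigma$, and $\dist(t,\Sigma)\le4|I|$ for $t\in I$. Let $I^\eta$ be the open complex neighborhood of $I$ of radius $\eta|I|$. Adjacent Whitney intervals have lengths within a factor $4$. So for $\eta<1/10$, no point lies in more than two of the sets $I^\eta$.

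\begin{lemma}\label{lm:cover}
There are at most $2^{|\Sigma|}$ disjoint annuli $\{R_1<|z-z_*|<R_2\}$, with real centers $z_*$ and $0\le R_1<R_2\le\infty$, on each of which $\dist(z,\Sigma)\ge|z-z_*|/2$, and which have the following property. The part of $\R\setminus\Sigma$ outside them is covered by a number of Whitney intervals bounded in terms of $|\Sigma|$.
\end{lemma}
\begin{proof}
For a nonempty conjugation invariant $S\subseteq\Sigma$ with barycenter $z_S$, put
\[
A_S:=\{10\diam S<|z-z_S|<\dist(S,\Sigma\setminus S)/10\},
\]
where the distance to the empty set is $\infty$. If $z\in A_S$, then $\dist(z,\Sigma)\ge0.9|z-z_S|$ and $S=\{s\in\Sigma\mid|z-s|\le2\dist(z,\Sigma)\}$. So the $A_S$ are disjoint.

Let $t\in\R\setminus\Sigma$, and let $\rho:=\dist(t,\Sigma)=|t-s|$ with $s\in\Sigma$. Suppose no two points of $\Sigma$ have distance in $[\rho/100,100\rho]$, and let $S$ consist of the points of $\Sigma$ within $\rho/100$ of $s$. Since $|s-\bar s|\le2\rho$, the set $S$ is conjugation invariant, and $t\in A_S$.

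Otherwise $\rho$ is within a factor $100$ of one of at most $|\Sigma|^2$ distances $\delta$. Then $t$ is within $100\delta$ of $\Sigma$ and lies in a Whitney interval of length at least $\delta/400$. There are boundedly many such intervals.
\end{proof}

\section{Real zeros of linear forms in algebraic functions}\label{sc:zeros}

Let $U\subseteq\R$ be a union of at most $q$ disjoint open intervals, and let $H\in\R[z,T]$ be nonzero of degree at most $q$. Let $\varphi_1,\dots,\varphi_r$ be real analytic on $U$ with $H(t,\varphi_j(t))=0$. For real polynomials $p_j$ with $\deg p_j\le a_j$, where $0\le a_1\le\dots\le a_r=a$, put
\[
F:=p_1\varphi_1+\dots+p_r\varphi_r,\qquad B:=B(a_1,\dots,a_r).
\]
Write $Z(F,S)$ for the number of distinct isolated zeros of $F$ in $S\cap U$. This section proves the following estimate.

\begin{theorem}\label{thm:zeros}
Let $\eps>0$.
\begin{enumerate}
\item We have $Z(F,U)\le(4r+2)B+\eps a+C$, where $C$ depends only on $q,r,\eps$.
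\item If $J\subset U$ is compact, then $Z(F,J)\le B+\eps a+C$, where $C$ depends only on the $\varphi_j$, $J$ and $\eps$.
\end{enumerate}
\end{theorem}

We construct a measure of mass about $B$ from zeros of Wronskians. Then we compare the real zeros of $F$ with this measure, first on Whitney intervals and then on annuli.

Throughout, $\eps<1/(6r)$ and $\kappa:=(1+3\eps)/(1-\eps)$. Constants $C_0$ depend only on $q,r$, and constants $C$ only on $q,r,\eps$. It is enough to prove the theorem with $C_0\eps$ in place of $\eps$. By B\'ezout's theorem, we may assume that $a$ is large.

\subsection{The Wronskian measure}\label{sc:wronski}

We may take $H$ squarefree and monic in $T$. To arrange this, multiply all $\varphi_j$ by the leading coefficient of the squarefree part of $H$. This removes no isolated zero and increases $q$ by a bounded amount. Let $h:=\deg_TH$ and $k:=h!$. Let $\Sigma$ consist of the zeros of the discriminant of $H$, the endpoints of $U$, and one further real point.

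Near any point outside $\Sigma$, the roots of $H(z,\cdot)$ are $h$ holomorphic functions. Let $L(s)$ be the complex span of the monomials of degree at most $s$ in these roots. Put
\[
\ell(s):=\dim L(s),\qquad V_j(s):=p_1L(s)+\dots+p_jL(s),\qquad V_0(s):=0.
\]
These spaces are preserved by analytic continuation and by the reflection $g\mapsto\overline{g(\bar z)}$. Also $F\in V_r(1)$ and $V_j(s)L(s')\subseteq V_j(s+s')$.

Set $K:=\lceil r^2/\eps\rceil$ and $s_0:=2^r$. For $m=1,\dots,K+1$, let $s_m$ be the least multiple of $s_{m-1}$ larger than $s_{m-1}$ such that
\begin{equation}\label{eq:scales}
\ell(s_m-s_{m-1})\ge(1-\eps)\ell(s_m).
\end{equation}
Since $1\le\ell(s)\le(s+1)^h$, it exists and $s_m\le C$. Write $\ell_m:=\ell(s_m)$ and $W_{j,m}:=W(V_j(s_m))$.

All these functions are meromorphic on the compact Riemann surface of the splitting field of $H$, which has at most $k$ sheets. Elements of $V_r(s_m)$ have poles only over $\infty$, of total order at most $Ca$. Differentiation adds poles of bounded order over $\Sigma$. Hence these elements, and the Wronskians of any of them, are $Ca$-valent on every simply connected domain avoiding $\Sigma$. Likewise, elements of $V_r(s_0)$ are $C_0a$-valent, and elements of $L(s_m)$ and their Wronskians are $C$-valent.

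The Galois group acts on $W_{j,m}$ by a character, so $W_{j,m}^k$ is a rational function. Let $\delta_{j,m}$ be its divisor on $\C$ divided by $k\ell_m$, and let $\mu_{j,m}$ be the positive part of $\delta_{j,m}$. Both are conjugation invariant. The negative part is supported on $\Sigma$ and has mass at most $C$.

The space $V_j(s_m)$ has a basis with at most $\ell_m$ elements from each $p_iL(s_m)$. So $W_{j,m}=O(|z|^{\ell_m(a_1+\dots+a_j)+C})$ at infinity, and
\begin{equation}\label{eq:massj}
\mu_{j,m}(\C)\le a_1+\dots+a_j+C.
\end{equation}
The \emph{Wronskian measure} is
\begin{equation}\label{eq:mass}
\mu:=\frac1K\sum_{m=1}^K\sum_{j=1}^r\mu_{j,m},\qquad\text{so that}\qquad\mu(\C)\le B+C.
\end{equation}
The construction commutes with real affine changes of $z$.

Now consider a sequence of data $(H,\varphi,p)$ with $q,r,\eps$ fixed and $a\to\infty$, and a fixed simply connected domain avoiding every $\Sigma$. We may assume that the $s_m$ and all dimensions are constant along the sequence. Put
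\[
b_{j,m}:=\big(c(W_{j,m})-c(W_{j-1,m})\big)/\ell_m.
\]

\begin{lemma}\label{lm:key}
Let $G\in V_r(s_0)$ be a sequence of nonzero functions. Along a subsequence, at almost every point, at least $(1-\eps)K$ indices $m\in\{1,\dots,K\}$ have the following property. There is $j$ such that, for every real seminorm on $\C$,
\begin{equation}\label{eq:key}
\|c(G)-b_{j,m}\|\le3\eps\max_i\|b_{i,m}\|.
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:char} to $\C G$, all $V_j(s_m)$ and all $L(s_m-s_{m-1})$. Fix a point where its conclusions hold. Let $\chi_{j,m}$ be the polynomial of $V_j(s_m)$, and let $R_{j,m}$ be its set of roots. By Lemma~\ref{lm:char}(1), an inclusion of spaces gives a divisibility of polynomials. So $R_{j,m}$ increases with $j$ and with $m$, and $c(G)\in R_{r,0}$.

Let $\beta\in R_{j,m-1}$. Then $e^{\beta\zeta}$ is a limit of elements of $V_j(s_{m-1})$. Every polynomial of degree less than $\ell(s_m-s_{m-1})$ is a limit of elements of $L(s_m-s_{m-1})$. Their products are limits of elements of $V_j(s_m)$. By \eqref{eq:scales},
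\begin{equation}\label{eq:mult}
\beta\text{ is a root of }\chi_{j,m}\text{ of multiplicity at least }(1-\eps)\ell_m.
\end{equation}
Since $\deg\chi_{j,m}\le r\ell_m$, we get $|R_{j,m-1}|\le r$ for $m\le K+1$. Hence $\sum_j|R_{j,m}|$ is nondecreasing and at most $r^2$ for $0\le m\le K$. So all but at most $r^2\le\eps K$ indices $m\in\{1,\dots,K\}$ satisfy $R_{j,m}=R_{j,m-1}$ for every $j$.

Fix such an $m$, and let $\sigma$ be the largest seminorm of an element of $R_{r,m}$. Given $\beta\in R_{r,m}$, let $j$ be the first index with $\beta\in R_{j,m}$. The quotient $\chi_{j,m}/\chi_{j-1,m}$ has degree at most $\ell_m$, and its roots sum to $\ell_mb_{j,m}$. By \eqref{eq:mult}, at least $(1-\eps)\ell_m$ of them equal $\beta$. Pad the list of roots with zeros to length $\ell_m$ and take the average. This gives $\|\beta-b_{j,m}\|\le2\eps\sigma$.

Choosing $\beta$ with $\|\beta\|=\sigma$ shows that $\sigma\le\frac32\max_i\|b_{i,m}\|$. Choosing $\beta=c(G)$ then gives \eqref{eq:key}.
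\end{proof}

\subsection{Zeros on an interval}

\begin{lemma}\label{lm:interval}
For $0<\eta<1/10$ there is $a_*=a_*(q,r,\eps,\eta)$ with the following property. If $a\ge a_*$ and $I\subset U$ is a compact interval with $\dist(I,\Sigma)\ge|I|>0$, then
\[
Z(F,I)\le\kappa\mu(I^\eta)+\eta a.
\]
\end{lemma}
\begin{proof}
Suppose there is a sequence of counterexamples with $a\to\infty$. Normalize $I=[0,1]$, and work on the domain $\dist(z,I)<1$. There $F\not\equiv0$, and we may assume that $\mu/a$ has a vague limit $\mu_\infty$.

Apply Lemma~\ref{lm:key} with the seminorm $|\im(\cdot)|$. Note that $\max_j|\im b_{j,m}|\le\sum_j|\im c(W_{j,m})|/\ell_m$. Averaging over $m$ gives, almost everywhere,
\begin{equation}\label{eq:pointwise}
|\im c(F)|\le\frac\kappa K\sum_{m=1}^K\sum_{j=1}^r\frac{|\im c(W_{j,m})|}{\ell_m}.
\end{equation}

Choose a continuous $\theta:\R\to[0,1]$ that equals $1$ on $I$ and has compact support in $(-\eta,1+\eta)$. We claim that, for $g=F$ and for $g=W_{j,m}$,
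\begin{equation}\label{eq:boundary}
\lim_{y\downarrow0}\frac1{\pi y}\int_0^y\!\!\int_\R\theta(t)\,|\im c(g)(t+\mathrm iv)|\,dt\,dv=\int_\R\theta\,d\omega_g.
\end{equation}
Indeed, $c(g)$ commutes with conjugation. So near the support of $\theta$ it is the sum of a holomorphic function that is real on $\R$ and an integral against $d\omega_g(w)$ of the kernels
\[
k_w(z):=\frac12\Big(\frac1{z-w}+\frac1{z-\bar w}\Big).
\]
The holomorphic term contributes nothing in the limit. For nonreal $w$, the integral $\int\theta(t)|\im k_w(t+\mathrm iv)|\,dt$ is at most $\pi$ and tends to $0$ with $v$. By dominated convergence, nonreal $w$ contribute nothing either. For real $w$, the function $-\im k_w/\pi$ is the Poisson kernel. This proves \eqref{eq:boundary}.

Combining \eqref{eq:pointwise} and \eqref{eq:boundary}, we obtain
\[
\limsup Z(F,I)/a\le\omega_F(I)\le\kappa\mu_\infty(I^\eta)\le\kappa\liminf\mu(I^\eta)/a.
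\]
This is a contradiction.
\end{proof}

\subsection{Zeros in an annulus}

The error $\eta a$ cannot be summed over an unbounded number of Whitney intervals, so long annuli need a separate argument.

Let $A=\{R_1<|z-z_*|<R_2\}$ have a real center and avoid $\Sigma$. All our functions are single-valued on its $k$-fold cover $\tilde A$. For $G\not\equiv0$ on $\tilde A$, let $\nu_G(t)$ be the increment of $\arg G$ along the full circle of radius $t$ in $\tilde A$, divided by $2\pi k$. It is defined when $G$ has no zero on that circle, and it is nondecreasing. If $G\in V_r(s_0)$, its total increase is at most $C_0a$.

Put $\nu_{j,m}(t):=\delta_{j,m}(\{|z-z_*|<t\})$, which equals $\nu_{W_{j,m}}(t)/\ell_m$ where the latter is defined. On $(R_1,R_2)$ this function is nondecreasing, with total increase $\mu_{j,m}(A)$. By \eqref{eq:massj},
\begin{equation}\label{eq:nubound}
-C\le\nu_{j,m}(t)\le\mu_{j,m}(\{|z-z_*|<t\})\le ra+C.
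\end{equation}

Let $\mathcal G$ be a family of at most $2r$ nonzero elements of $V_r(s_0)$ on $\tilde A$. A radius $t$ is \emph{good} if every $G\in\mathcal G$ satisfies the following two conditions.
\begin{itemize}
\item[(G1)] It has no zero at radius $t$, and the increment of $\arg G$ along every arc of radius $t$ and angle $\pi$ is within $\eps^2a$ of $\pi\nu_G(t)$.
\item[(G2)] For at least $(1-\eps)K$ indices $m$, there is $j$ with
\[
|\nu_G(t)-\nu_{j,m}(t)+\nu_{j-1,m}(t)|\le4r\eps a.
\]
\end{itemize}

\begin{lemma}\label{lm:good}
There are $Q>1$ and $a_*$, depending only on $q,r,\eps$, such that for $a\ge a_*$ every interval $[\rho,Q\rho]\subset(R_1,R_2)$ contains a good radius.
\end{lemma}
\begin{proof}
Suppose there are counterexamples with $Q,a\to\infty$. Split $[\rho,Q\rho]$ into subintervals of equal ratio, so that both their number and this ratio tend to infinity. Over one of them, the members of $\mathcal G$ and the $W_{j,m}$ have $o(a)$ zeros in total. Choose a radius free of these zeros near its geometric midpoint. Normalize this radius to $1$ and the center to $0$.

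Let $g$ be one of these functions. It has $o(a)$ zeros on annuli exhausting the $k$-fold cover of $\C\setminus\{0\}$. By Lemmas~\ref{lm:valent} and~\ref{lm:limit}, $zc(g)$ is holomorphic and bounded on this cover. So it is a constant $\gamma_g$.

In \eqref{eq:logder}, the terms $u'/a$ therefore converge locally uniformly to $\gamma_g/z$. Each of the other $o(a)$ terms changes the argument along a circular arc in the disc by at most $2\pi$. Hence the increment of $\arg g$ along an arc of radius $1$ and angle $\alpha\le2\pi k$ is $\alpha a\rea\gamma_g+o(a)$, uniformly in the arc. This gives (G1), and also $\nu_g(1)/a\to\rea\gamma_g$.

Apply Lemma~\ref{lm:key} at a point $z_0$ where it holds, with the seminorm $w\mapsto|\rea(z_0w)|$. By \eqref{eq:nubound}, the right side of \eqref{eq:key} is at most $3r\eps$. So (G2) holds for large $a$, a contradiction.
\end{proof}

The next lemma is Petrov's argument. A \emph{real ray} is a lift to $\tilde A$ of a component of $A\cap\R$.

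\begin{lemma}\label{lm:petrov}
Let $G_0\in V_r(1)$ be nonzero and real on a real ray. There are nonzero $G_1,\dots,G_l\in V_r(s_0)$, with $0\le l<r$, that have the following property. If (G1) holds for $G_0,\dots,G_l$ at radii $t<t'$, then the number of zeros of $G_0$ on the ray between $t$ and $t'$ is at most
\[
\sum_{i=0}^l\big(\nu_{G_i}(t')-\nu_{G_i}(t)\big)+r\eps^2a+C.
\]
\end{lemma}
\begin{proof}
Call the given ray the $0$th ray, and obtain each further ray by turning through $\pi$. Suppose $G_i=\sum_{j\le r-i}p_j\phi_j$ is nonzero and real on the $i$th ray, with $\phi_j\in L(2^i)$. Let $\phi$ be the last nonzero $\phi_j$. On the next ray define
\[
G_{i+1}:=\im(G_i\bar\phi)=\sum_jp_j\im(\phi_j\bar\phi),
\]
and continue it analytically. The last term drops out, and the new coefficients lie in $L(2^{i+1})$. So we reach $G_{l+1}=0$ for some $l<r$. Let $Z_i$ count the distinct zeros of $G_i$ on the $i$th ray between $t$ and $t'$, and put $Z_{l+1}:=0$.

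For a nonzero analytic function $g$ on a real segment, $\int\im(g'/g)$ vanishes if $\im g\equiv0$. Otherwise its absolute value is at most $\pi$ times one plus the number of distinct zeros of $\im g$. To see this, divide $g$ by a real polynomial that removes its zeros on the segment.

Integrate $\im(G_i'/G_i\,dz)$ around the half annulus between rays $i$ and $i+1$ and radii $t$ and $t'$. Interior zeros contribute $2\pi$ each and boundary zeros contribute $\pi$ each. So the integral is at least $\pi Z_i$. The $i$th ray contributes $0$. On the next ray, apply the preceding paragraph to $G_i\bar\phi$ and to $\phi$. Since $\im\phi\in L(2^i)$, this ray contributes at most $\pi Z_{i+1}+C$. By (G1), the arcs contribute at most $\pi(\nu_{G_i}(t')-\nu_{G_i}(t))+2\eps^2a$. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lm:annulus}
Let $A$ be an annulus from Lemma~\ref{lm:cover}, and let $a$ be large. Outside at most $C$ Whitney intervals, the number of isolated zeros of $F$ in $A\cap U$ is at most
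\[
4r\kappa\mu(A)+C_0\eps a+C.
\]
\end{lemma}
\begin{proof}
There are finitely many isolated zeros, so we may shrink $A$ to have $0<R_1<R_2<\infty$. Each component of $A\cap\R$ lies in $U$ or is disjoint from it. Apply Lemma~\ref{lm:petrov} to $F$ on each component where $F$ is defined and nonzero. Let $\mathcal G$ be the resulting family of at most $2r$ functions.

Cut $(R_1,R_2)$ into at most $C_0/\eps$ open intervals, on each of which every $\nu_G$ increases by at most $\eps a$. In each interval of ratio greater than $Q^4$, choose good radii $t<t'$ within a factor $Q^2$ of its two ends. Call $[t,t']$ a \emph{core}. Outside the cores, $A\cap\R$ consists of at most $C$ segments of bounded ratio. Since $\dist(z,\Sigma)\ge|z-z_*|/2$ on $A$, they meet at most $C$ Whitney intervals.

For $G\in\mathcal G$, let $S_G$ be the sum of $\nu_G(t')-\nu_G(t)$ over all cores. By Lemma~\ref{lm:petrov}, the cores account for at most $\sum_GS_G+C_0\eps a+C$ zeros.

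The intervals $[\nu_G(t),\nu_G(t')]$ have disjoint interiors and lengths at most $\eps a$. Fix $m$, and consider those for which the inequality in (G2) holds at $t$ with this $m$. Each lies within $5r\eps a$ of the range of one of the $r$ functions $\nu_{j,m}-\nu_{j-1,m}$. That range is contained in an interval of length $\mu_{j,m}(A)+\mu_{j-1,m}(A)$. So their total length is at most $2\sum_j\mu_{j,m}(A)+10r^2\eps a$. Averaging over $m$ gives
\[
(1-\eps)S_G\le2\mu(A)+10r^2\eps a.
\]
It remains to sum over $G\in\mathcal G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
(1) Apply Lemma~\ref{lm:annulus} to the disjoint annuli of Lemma~\ref{lm:cover}, of which there are at most $C_0$. The remaining zeros lie in $\Sigma$ or in at most $C$ Whitney intervals. Apply Lemma~\ref{lm:interval} to these intervals, with $\eta$ so small that the errors sum to at most $\eps a$. No point lies in more than two sets $I^\eta$, so
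\[
Z(F,U)\le(4r+2)\kappa\mu(\C)+C_0\eps a+C.
\]
Now use \eqref{eq:mass}, $\kappa\le1+5\eps$ and $B\le r^2a$.

(2) Fix the $\varphi_j$, and take any sequence of polynomials with $a\to\infty$. Along a subsequence, $B/a\to\beta$ and $\mu/a\to\mu_\infty$ vaguely, with $\mu_\infty(\C)\le\beta$. We may also assume that the counting measures of the isolated zeros of $F$ in $U$, divided by $a$, converge vaguely to a measure $\omega$. Letting $\eta\to0$ in Lemma~\ref{lm:interval} gives $\omega(\operatorname{int}I)\le\kappa\mu_\infty(I)$ for all intervals $I$ as in that lemma. Hence $\omega\le\kappa\mu_\infty$ on $U\setminus\Sigma$.

Let $z_*\in U\cap\Sigma$. Then $F$ is holomorphic on a fixed disc about $z_*$ that contains no other point of $\Sigma$. If $F\equiv0$ there infinitely often, then $\omega(\{z_*\})=0$. Otherwise take $A$ to be the punctured disc and $\mathcal G=\{F\}$. For small fixed $\rho$, choose a good radius $t\in[\rho/Q,\rho]$. Here $\nu_F(t)$ is the number of zeros of $F$ in $|z-z_*|<t$. By (G2), \eqref{eq:nubound} and averaging over $m$,
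\[
\nu_F(t)\le\kappa\mu(\{|z-z_*|\le\rho\})+4r\eps a+C.
\]
Letting $a\to\infty$ and then $\rho\to0$ gives $\omega(\{z_*\})\le\kappa\mu_\infty(\{z_*\})+4r\eps$.

Altogether, $\limsup Z(F,J)/a\le\omega(J)\le\beta+C_0\eps$. Every sequence has a subsequence with this property, which proves (2).
\end{proof}

\section{The number of GNEs}\label{sc:gne}

We return to the GNEP \eqref{eq:gnep}, with $n_1=1$ and $f_1$ as in \eqref{eq:f1}. Write $B:=B(d_1,\dots,d_r)$. We say that the GNEP has \emph{size at most $q$} if $n$, $r$, the number of constraints, and the degrees of $f_0$, $f_2,\dots,f_N$, the $\psi_j$ and the $g_{i,j}$ are at most $q$. The size does not involve the $P_j$. The two main results assume no convexity.

\begin{theorem}\label{thm:uniform}
For all $q$, $E$ and $\eps>0$, there is a constant $C$ such that every GNEP of size at most $q$ satisfying (A1) and (A2) has at most
\[
(4r+6)EB+\eps d+C
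\]
GNEs.
\end{theorem}

A \emph{compact analytic graph} is a set $\{(t,\gamma(t))\mid t\in J\}$, where $J$ is a finite union of compact intervals and $\gamma$ is a Nash map on a neighborhood of $J$.

\begin{theorem}\label{thm:analytic}
Fix $f_2,\dots,f_N$, the $g_{i,j}$, the $\psi_j$ and a bound for $\deg f_0$. Suppose $\Gamma$ is contained in a union of $E$ compact analytic graphs. For every $\eps>0$ there is a constant $C$ such that, for all $f_0$ and $P_j$ satisfying (A1), the GNEP has at most
\[
EB+\eps d+C
\]
GNEs.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By quantifier elimination, $\Gamma$ has a description whose length and degrees are bounded in terms of $q$. Cell decomposition and (A2) give a set $S\subset\R$ of bounded cardinality with the following property. Over each component of $\R\setminus S$, the set $\Gamma$ is a union of at most $E$ graphs of Nash maps $\gamma$ of bounded degree, and each $g_{1,j}$ has constant sign on each graph.

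By (A1), these signs are nonzero. So the points of $\Gamma_0$ on a graph correspond to the zeros of
\begin{equation}\label{eq:form}
F(t)=\frac{\partial f_0}{\partial x_1}(t,\gamma(t))+\sum_{j=1}^rP_j'(t)\,\psi_j(\gamma(t)).
\end{equation}
These zeros are isolated, again by (A1).

Distribute the graphs into $E$ families, each with at most one graph over each component. On each family, \eqref{eq:form} is a form as in Section~\ref{sc:zeros}, with $r+1$ terms and degree bounds $0,d_1,\dots,d_r$. For $H$ we take the product of the minimal polynomials of the Nash functions involved. Since $B(0,d_1,\dots,d_r)=B$, Theorem~\ref{thm:zeros}(1) bounds the number of zeros by $(4r+6)B+\eps d/E+C$.

Finally, let $t\in S$. The polynomial $(\partial f_1/\partial x_1)(t,\cdot)$ has degree at most $q$. So $\Gamma_0\cap\{x_1=t\}$ is a finite semialgebraic set with a description of bounded size, and its cardinality is bounded in terms of $q$.
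\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
By (A1), finitely many points of $\Gamma$ have an active constraint of the first player. These points do not depend on $f_1$. Every other GNE gives a zero of \eqref{eq:form} on one of the $E$ graphs. If $F$ vanishes identically on a connected component of a graph, then (A1) shows that $\Gamma$ meets this component in a finite set, which also does not depend on $f_1$.

It remains to count isolated zeros. Expand $\partial f_0/\partial x_1$ in monomials. Then \eqref{eq:form} is a form in fixed Nash functions with degree bounds $0,\dots,0,d_1,\dots,d_r$. Initial zeros do not change the value of \eqref{eq:B}. Now apply Theorem~\ref{thm:zeros}(2) to each graph.
\end{proof}

\begin{remark}
\begin{enumerate}
\item By Lemma~\ref{lm:generic}, Theorem~\ref{thm:uniform} applies with $E=1$ to generic two-player GNEPs. The opponent's coefficients may depend on $d$ and on $f_1$.
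\item Theorem~\ref{thm:analytic} applies with $E=1$ when $x_1$ is confined to a compact interval and a single unconstrained opponent has a strongly convex objective. This follows from the implicit function theorem.
\end{enumerate}
\end{remark}

\section{Examples}\label{sc:ex}

We compare the bounds with the mixed volume, and then construct games that attain the bound of Theorem~\ref{thm:analytic}.

\subsection{Comparison with the mixed volume}

\begin{example}\label{ex:dense}
Consider two unconstrained players with $x_1\in\R$ and $x_2\in\R^k$. Let $f_1$ and $f_2$ be generic of bidegrees $(d,b)$ and $(c,e)$, with $d,e\ge2$. The mixed volume of the KKT system is the coefficient of $\alpha\beta^k$ in $((d-1)\alpha+b\beta)(c\alpha+(e-1)\beta)^k$, namely
\[
(e-1)^k(d-1)+kbc(e-1)^{k-1}.
\]
Here $r=\binom{k+b}b$. For $b=1$, Theorem~\ref{thm:uniform} shows that the number of equilibria is at most
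\[
\big((k+1)(k+2)(2k+5)+o(1)\big)d,
\]
whatever the fixed values of $c$ and $e$. For $k=10$ and $e=4$, the homotopy tracks $59049d+O(1)$ paths, and at most $(3300+o(1))d$ of them end at an equilibrium.

The gap is not explained by nonreal endpoints. Take $f_1=P(x_1)$ and $f_2=\sum_iQ(x_{2,i})$, where $P'$ and $Q'$ have $d-1$ and $e-1$ simple real roots. This game has $(e-1)^k(d-1)$ real KKT points, and they persist under small generic perturbations. When $(e-1)^k$ is much larger than $k^3$ and $d$ is large, the test for global optimality must reject nearly all real KKT points of any generic game that has this many.
\end{example}

\begin{example}
Let $f_1=P(x_1)-x_1x_2$ and $f_2=Q(x_2)-x_1x_2$, with scalar strategies, $\deg P=d$, and $Q$ convex of fixed degree $e\ge2$. The KKT system reduces to $Q'(P'(t))=t$, an equation of degree $(d-1)(e-1)$. Its real solutions are the zeros of $P'-(Q')^{-1}$. By Theorem~\ref{thm:zeros}, there are at most $(10+o(1))d$ of them, uniformly in $P$ and $Q$. If $Q$ is fixed and $Q''>0$, a fixed compact interval contains at most $(1+o(1))d$ of them.
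\end{example}

\subsection{Convex GNEPs attaining the bound}

\begin{theorem}\label{thm:sharp}
For every $r\ge1$, there are two-player data $f_2$, $g_{i,j}$, $\psi_1,\dots,\psi_r$ and a constant $C$ such that $\Gamma$ is one compact analytic graph and the following holds. For all $1\le d_1\le\dots\le d_r$, there are a quadratic $f_0$ and polynomials $P_j$ with $\deg P_j\le d_j$ for which the GNEP satisfies (A1) and has at least $B(d_1,\dots,d_r)-C$ GNEs. Moreover, each player's feasible set is convex, and each player's objective is strictly convex on it.
\end{theorem}

We first construct the algebraic functions. Fix disjoint compact intervals $\Delta_1,\dots,\Delta_r$, and disjoint bounded open intervals $U_k\supset\Delta_k$. Put $U:=\bigcup_kU_k$.

\begin{lemma}\label{lm:nikishin}
There are Nash functions $\varphi_1,\dots,\varphi_r$ on $U$ with the following property. For all $0\le a_1\le\dots\le a_r$, there are real polynomials $p_j$ with $\deg p_j\le a_j$ such that $\sum_jp_j\varphi_j$ vanishes identically on no $U_k$ and has at least $B(a_1,\dots,a_r)-r^3$ sign changes in the intervals $\Delta_k$.
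\end{lemma}
\begin{proof}
Take $r$ copies of the Riemann sphere. For $k<r$, glue copies $k$ and $k+1$ crosswise along $\Delta_{k+1}$. By the Riemann--Hurwitz formula, the resulting surface has genus zero. Let $\tau$ be its global coordinate with $\tau=z+O(1/z)$ at infinity on the first sheet. By uniqueness, $\tau$ commutes with conjugation. Denote its branches on the sheets by $\tau_1,\dots,\tau_r$.

Let $G_k(z)$ be the divided difference of $T\mapsto\sum_jp_j(z)T^{r-j}$ at $\tau_1,\dots,\tau_k$. Explicitly,
\[
G_k=\sum_{j=1}^{r+1-k}p_j\,h_{r+1-k-j}(\tau_1,\dots,\tau_k),
\]
where $h_i$ is the complete symmetric polynomial of degree $i$. In particular, $G_r=p_1$. For $k<r$, symmetric polynomials in $\tau_1,\dots,\tau_k$ are holomorphic on $\C\setminus\Delta_{k+1}$ and real on $\R\setminus\Delta_{k+1}$. We define $\varphi_j$ on $U_k$ as the coefficient of $p_j$ in $G_k$.

On $\Delta_{k+1}$, the boundary values from above and below satisfy $\tau_k^-=\tau_{k+1}^+$. Hence
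\begin{equation}\label{eq:jump}
G_k^+-G_k^-=(\tau_k^+-\tau_k^-)G_{k+1}=2\mathrm i\,(\im\tau_k^+)\,G_{k+1}.
\end{equation}
Since $\tau$ is injective, $\im\tau_k^+$ has no zero in the interior of $\Delta_{k+1}$.

The function $\tau_1$ has degree $r$ over $\C(z)$. So the possible functions $G_1$ form a real space of dimension $M:=\sum_j(a_j+1)$. Choose $M$ points of $\Delta_1$ at which evaluation is an isomorphism, and prescribe alternating signs there. This gives a $G_1$ with at least $a_1+\dots+a_r$ sign changes in $\Delta_1$. After a small perturbation, we also have $p_1\ne0$. By \eqref{eq:jump}, no $G_k$ then vanishes identically.

Suppose $k<r$ and $G_k$ has $Z_k$ sign changes in $\Delta_k$. Let $\Pi$ be the monic polynomial with simple zeros at these points. Then $G_k/\Pi$ is holomorphic off $\Delta_{k+1}$ and is $O(|z|^{a_{r+1-k}+r-Z_k})$ at infinity. Cauchy's theorem and \eqref{eq:jump} give
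\[
\int_{\Delta_{k+1}}S\,G_{k+1}\,\frac{\im\tau_k^+}{\Pi}\,dt=0
\]
for every polynomial $S$ of degree at most $Z_k-a_{r+1-k}-r-2$. The weight $\im\tau_k^+/\Pi$ has constant sign. So the integral is nonzero when $S$ has simple zeros exactly at the sign changes of $G_{k+1}$ in $\Delta_{k+1}$. Therefore
\[
Z_{k+1}\ge Z_k-a_{r+1-k}-r-1.
\]
By induction, $Z_k\ge a_1+\dots+a_{r+1-k}-(k-1)(r+1)$. Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We realize the $\varphi_j$ as coordinates of a best response, using the normalization argument of Artin and Mazur; see \cite[Section~8.4]{BCR}. Let $\mathbb K_k$ be the field generated over $\R(t)$ by the restrictions of the $\varphi_j$ to $U_k$. Let $\mathcal O$ be the integral closure of $\R[t]$ in $\mathbb K_1\times\dots\times\mathbb K_r$. It is the coordinate ring of a smooth affine curve.

The elements of $\mathcal O$ are meromorphic and locally bounded near $U$, so they are Nash functions on $U$. The $\varphi_j$ belong to $\mathcal O$, because $\tau$ has no pole over $\C$. Choose generators $\gamma=(\gamma_0,\gamma_1,\dots)$ of the algebra $\mathcal O$, with $\gamma_0=t$ and $\gamma_j=\varphi_j$ for $1\le j\le r$.

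Write the second player's strategy as $y=(y_0,y_1,\dots)$. Let $A_1,\dots,A_s$ generate the kernel of the map $\R[x_1,y]\to\mathcal O$ that sends $(x_1,y)$ to $(t,\gamma)$. By smoothness, the kernel of their Jacobian matrix at $(t,\gamma(t))$ is the line spanned by $(1,\gamma'(t))$. Hence $\partial A/\partial y$ is injective there. So
\[
f_2:=A_1^2+\dots+A_s^2
\]
vanishes on the graph of $\gamma$ and has a positive definite Hessian in $y$ along it.

Let $J:=\bigcup_k\Delta_k$. Choose $\rho>0$ such that this Hessian is positive definite whenever $x_1\in J$ and $\|y-\gamma(x_1)\|\le2\rho$. Choose a polynomial map $v$ with $\|v-\gamma\|<\rho$ on $J$, and a polynomial $w$ with $\{w\ge0\}=J$. Choose $R$ with $t^2+\|\gamma(t)\|^2<R^2$ on $J$. Consider the GNEP
\[
\mbox{1st player:}\ \left\{\begin{array}{cl}
\min\limits_{x_1} & \Lambda(x_1-y_0)^2+\sum_{j=1}^rP_j(x_1)y_j\\
\mathit{s.t.} & x_1^2+\|y\|^2\le R^2,
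\end{array}\right.
\]
\[
\mbox{2nd player:}\ \left\{\begin{array}{cl}
\min\limits_{y} & f_2(x_1,y)\\
\mathit{s.t.} & \|y-v(x_1)\|^2\le\rho^2,\quad -w(x_1)\le y_0-x_1\le w(x_1).
\end{array}\right.
\]
Here $P_j'=p_j$ comes from Lemma~\ref{lm:nikishin} with $a_j=d_j-1$. The constant $\Lambda$ is chosen so large that $\partial^2f_1/\partial x_1^2>0$ on the ball of radius $R$.

The second player's problem is infeasible for $x_1\notin J$. For $x_1\in J$ it is strictly convex, and $\gamma(x_1)$ is feasible with value $0$. So $\Gamma$ is the graph of $\gamma$ over $J$. On this graph $y_0=x_1$, so $\partial f_1/\partial x_1=\sum_jp_j\varphi_j$, and the first player's constraint is inactive. Thus (A1) holds. By convexity, every zero of $\sum_jp_j\varphi_j$ in $J$ gives a GNE. There are at least $B(d_1,\dots,d_r)-r(r+1)/2-r^3$ such zeros.
\end{proof}

\begin{remark}
For equal degrees, the first player has about $rd$ free coefficients, and interpolation produces about that many equilibria, over $\Delta_1$. The remaining $r(r-1)d/2+O(1)$ equilibria are then forced by \eqref{eq:jump}. So for $r\ge2$, counting parameters underestimates the largest number of GNEs.
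\end{remark}

\section{Conclusions and discussions}

The mixed volume counts the complex KKT tuples of a generic GNEP exactly, but it can exceed the largest number of GNEs by an arbitrarily large factor. For a scalar player of growing degree facing one opponent, the growth rate of the number of GNEs is bounded in terms of the number $r$ of coupling functions alone. Over all fixed opponents whose response set is a compact analytic graph, the largest rate is exactly $r(r+1)/2$.

Three points remain open. When the opponent is arbitrary and may vary with $d$, we have only placed the best constant between $r(r+1)/2$ and $r(r+1)(2r+3)$; the extra factor of order $r$ comes from Lemma~\ref{lm:petrov}. Our error terms come from compactness and are not explicit, so the theorems give no numerical bound for the low-degree examples in \cite{LT}. Finally, the proofs use $n_1=1$ throughout. For $n_1\ge2$ the mixed volume grows like $Dd^{n_1}$, and we do not know whether the number of GNEs obeys a bound whose leading coefficient is independent of $D$.

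\end{document}
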